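\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Memory and Mistake Exponents for Adaptive Finite-Time Tracking Control of State Constrained Pure-Feedback Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much a deterministic controller must learn about an unknown pure-feedback system of order $n\ge3$ to achieve prescribed finite-time tracking under full-state constraints. The controller receives a sequence of tasks, each with its own initial state and a reference known in advance. It makes a mistake if it rejects a task that is feasible with margin $\delta$, or accepts a task and does not complete it. We assume known bounds on $s$ derivatives of the $(n-1)$th system function and on $s+1$ derivatives of the preceding ones, a known positive lower bound on the virtual control gains, and unmatched disturbances of at most a small multiple of $\delta$. The direction of the actual input may be unknown. The least worst-case number of mistakes, and the least number of stored bits that permits no mistakes, are both shown to be $\delta^{-\gamma+o(1)}$, where
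\[
\gamma=\max\Big\{\frac{n-2}{s},\ \frac{n-1}{s+1}\Big\}.
\]
One adaptive controller attains both exponents, although no computational efficiency is claimed for it. The lower bound also applies to real parameters that depend continuously on the plant. Hence no fixed number of such parameters removes the conservatism of state constrained designs, while far less than a uniform approximation of the plant suffices.
\end{abstract}

\section{Introduction}

Adaptive fuzzy and neural controllers handle an unknown nonlinearity by storing an approximation of it. \cite{wm} established the approximation property of fuzzy basis functions, and \cite{gw} developed neural designs for pure-feedback systems. Since the approximator grows quickly with the system order, much later work has tried to shrink it. \cite{chen} adapted a single norm estimate in place of the weight vectors. \cite{br} showed that, without state constraints, prescribed performance needs no approximator at all.

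State constraints limit the use of high gain. \cite{tgt} designed barrier Lyapunov functions for output constraints, and \cite{tg} used an integral version for state constraints, subject to a feasibility check on the virtual controls. \cite{zs} proposed a transformation to avoid that particular check. For bounded inputs, \cite{mj} gave sufficient feasibility conditions for an approximation-free design, and \cite{dgb} compared a sufficient condition with the exact threshold of a scalar braking problem. Wu, Wang and Ma \cite{wwm} combined a finite-time performance function, integral barriers and a feasibility check for pure-feedback systems. Their controller adapts $n$ norm estimates, however many fuzzy rules it has. These works leave a basic question open. Can a few adaptive parameters achieve everything that the constrained plant is able to do, and if not, how many are needed?

The information needed for control was put forward as a subject by Zames \cite{zames}, and \cite{fsr} studied the relation between approximator size and adaptive performance. In discrete time, \cite{ho} bounded the number of mistakes of a controller that selects models consistent with the data. \cite{ynw} obtained near-matching regret bounds in terms of the covering and packing numbers of the state-action space. \cite{sal} derived regret lower bounds for safe controllers that must commit before they are informed. To our knowledge, no matching bounds on memory or mistakes were known for state constrained pure-feedback systems.

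In this paper we take the plant structure and the specification of \cite{wwm}, and measure conservatism by the margin $\delta$ that a controller gives away. Under the regularity and small-disturbance assumptions of Section 2, and for deterministic controllers, the contributions are as follows.

(1) We construct an adaptive controller with a feasibility check that never rejects a task feasible with margin $\delta$. Over any sequence of tasks it aborts at most $\delta^{-\gamma-o(1)}$ times, always before a constraint is violated, and it stores $\delta^{-\gamma-o(1)}$ bits (Theorem \ref{T1}). Uniform approximation of the $(n-1)$th system function would take of order $\delta^{-n/s}$ bits \cite{kt}.

(2) Every controller makes at least $c\delta^{-\gamma}$ mistakes in the worst case. To make none it needs $c\delta^{-\gamma}$ bits, or as many continuous real parameters (Theorem \ref{T2}). The bound $c\delta^{-(n-2)/s}$ holds even if all tasks are promised to be feasible. For $s=1$ and $n\ge4$, the optimal number of mistakes is $\Theta(\delta^{-(n-2)})$.

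The saving over uniform approximation has a simple source. In our design the $(n-1)$th function matters only while the last state is held near one of its two bounds, and then only through integrals along the two resulting flows. We borrow the selection of consistent models from \cite{mn,ho}, the counting of prediction errors from \cite{rvr}, the last design step from \cite{ir}, and the Borsuk--Ulam argument from \cite{dhm}.

Section 2 states the problem and two counting lemmas. Section 3 designs the tracking law. Section 4 gives the feasibility check, the adaptation law and the upper bound. Section 5 proves the lower bound through two examples, and Section 6 concludes.

\section{Problem Statement and Preliminaries}

Consider, for $n\ge3$, the system
\begin{equation}\label{plant}
\left\{\begin{array}{l}
\dot x_i=f_i(\bar x_i,x_{i+1})+d_i(t),\quad i=1,\ldots,n-1,\\
\dot x_n=f_n(x,u)+d_n(t),\qquad y=x_1,
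\end{array}\right.
\end{equation}
where $\bar x_i=(x_1,\ldots,x_i)$ and the state $x$ is measured. Put $m=n-1$, $\xi=\bar x_m$, $F=(f_1,\ldots,f_{m-1})$ and $\Omega=\{x:|x_i|\le k_i,\ i\le n\}$. Note that $F$ depends only on $\xi$. The norm $\|\cdot\|_{C^s}$ is the largest supremum of a partial derivative of order at most $s$.

\begin{assumption}\label{A1}
An integer $s\ge1$ and constants $0<g_0\le1$ and $L\ge1+\max_ik_i$ are known such that, on $\Omega$,
\[
\|F\|_{C^{s+1}}\le L,\qquad \|f_m\|_{C^s}\le L,\qquad \partial f_i/\partial x_{i+1}\ge g_0\quad(i\le m).
\]
The class of all such $f=(f_1,\ldots,f_m)$ is denoted by $\mathcal F$.
\end{assumption}

\begin{assumption}\label{A2}
The function $f_n$ is $C^1$, and $\partial f_n/\partial u$ is bounded away from zero on $\Omega\times\R$, with unknown sign. The disturbances are measurable and bounded, and $|d_i|\le\eps:=c_0\delta$ for $i\le m$. Here $\delta$ is the margin defined below and $c_0$ is the constant of Theorem \ref{T1}.
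\end{assumption}

For $s=1$, Assumption \ref{A1} asks for no more derivatives than the condition $f_i\in C^{n-i}$ used in feedback linearization.

A \emph{task} consists of an initial state $x^0$, a continuous reference $y_d$ and a continuous performance function $\mu>0$, all given in advance. The specification is
\begin{equation}\label{spec}
|x_i(t)|<k_i\quad(i\le n),\qquad |y(t)-y_d(t)|<\mu(t),\qquad t\ge0.
\end{equation}
The choice in \cite{wwm} is
\begin{equation}\label{mu}
\mu(t)=\mu_{T_0}+\mu_0(1-t/T_0)_+^{1/\lambda},\qquad 0<\lambda<1/n,
\end{equation}
which prescribes accuracy $\mu_{T_0}$ from time $T_0$ on. A task is \emph{$\delta$-feasible for $f$} if the first $m$ equations of \eqref{plant}, without disturbances and with a measurable $x_n$ as input, have a solution with $x(0)=x^0$ and
\begin{equation}\label{feas}
|x_i(t)|\le k_i-\delta\quad(i\le n),\qquad |y(t)-y_d(t)|\le\mu(t)-\delta,\qquad t\ge0.
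\end{equation}

Tasks are presented one after another on the same unknown plant. Using its stored data, the controller first accepts or rejects the task. An accepted task is run from $x^0$ until the user stops it, the controller aborts, or \eqref{spec} is violated. A \emph{mistake} is the rejection of a $\delta$-feasible task, an abort, or a violation. Controllers are deterministic and causal, with unique closed-loop solutions, and are otherwise arbitrary. We study three quantities.
\begin{itemize}
\item $\mathsf M(\delta)$ is the least number of mistakes that a controller can guarantee for every plant and every sequence of tasks.
\item $\mathsf B(\delta)$ is the least $N$ for which there are a map $W$ from plants to $\{0,1\}^N$ and a controller that, given $W(\text{plant})$, makes no mistake on any task.
\item $\mathsf P(\delta)$ is defined like $\mathsf B(\delta)$, with a map $W$ into $\R^N$ that is continuous in $f_m$ for the $C^s$ norm.
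\end{itemize}
Working memory used within a task is not counted. Throughout, $\delta$ is sufficiently small. The letters $C,c$ denote positive constants that depend only on $n,s,g_0,L$ and the $k_i$, unless stated otherwise.

Extend each $f\in\mathcal F$ beyond $\Omega$ by a fixed bounded extension operator, so that its norms are at most $C$ on the whole space. With $\bar k=k_n-\delta/2$, define the two \emph{saturated vector fields} on $\R^m$,
\[
X^\pm(\xi)=\big(F(\xi),\,f_m(\xi,\pm\bar k)\big),
\]
and let $\phi^\pm_t$ be their flows. The variational equations give
\begin{equation}\label{flow}
\|\phi^\pm_\tau-\mathrm{id}\|_{C^s}\le C\tau,\qquad 0\le\tau\le1.
\end{equation}
Fix $\tau_0\in(0,1]$ so small that, for $|t|\le\tau_0$, the maps $\phi_t^\pm$ are $2$-Lipschitz and $|X^\pm(\phi_t^\pm p)-X^\pm(p)|\le|X^\pm(p)|/2$. In Section 4 we also require $C\tau_0\le1/4$ for two constants $C$. Hats denote the corresponding objects for a model $\hat f\in\mathcal F$.

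\begin{lemma}\label{L1}
Given $C_0$ and an integer $\sigma\ge1$, there is $\Lambda_0$ with the following property. Let $0<r\le1$, let $p_1,\ldots,p_N$ lie in a ball of radius $2r$ in $\R^m$, and let maps $G_1,\ldots,G_N$ with at most $m$ components satisfy
\[
\|G_k\|_{C^\sigma}\le C_0,\qquad |G_k(p_j)|\le C_0r^\sigma\quad(j<k),\qquad |G_k(p_k)|\ge\Lambda_0r^\sigma .
\]
Then $N\le C\log(2/r)$, where $C$ also depends on $C_0$ and $\sigma$. If $\sigma=1$, then $N\le1$.
\end{lemma}

\begin{proof}
For $\sigma=1$ we have $|G_2(p_2)|\le|G_2(p_1)|+Cr\le Cr$, which is impossible for large $\Lambda_0$.

In general, let $D$ be the dimension of the space of polynomials of degree less than $\sigma$. Take the Taylor polynomial, at the center of the ball, of the component of $G_k$ that is largest at $p_k$. Rescale the ball to unit radius and divide by $Cr^\sigma$. For large $\Lambda_0$ this gives a linear form $P_k$ on $\R^D$, of norm at most $Cr^{-\sigma}$, with $|P_k(v_j)|\le1$ for $j<k$ and $|P_k(v_k)|\ge2D$. Here $v_j$ is the bounded vector of monomials at the rescaled point $p_j$.

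Start from the standard basis of $\R^D$ multiplied by $cr^\sigma$, on which every $|P_k|$ is at most $1$. At stage $k$, expand $v_k$ in the current basis. Applying $P_k$ shows that some coefficient has modulus at least $2$. Replacing that basis vector by $v_k$ at least doubles the modulus of the determinant. Hence $2^N(cr^\sigma)^D\le C$.
\end{proof}

\begin{lemma}\label{L2}
Let $X$ be one of $X^\pm$, with flow $\phi$, and let $0<r\le1$ and $0<h\le\tau_0$. Suppose that points $p_1,\ldots,p_N$ of the box $\{|x_i|\le k_i,\ i\le m\}$ satisfy $|\phi_t(p_k)-p_j|\ge r/2$ for $j<k$ and $|t|\le h$. Then
\[
N\le \frac{C\,r^{1-m}}{\max\{r,h\}}
\]
if $m\ge3$. If $m=2$, this holds with an additional factor $\log(2/r)$.
\end{lemma}

\begin{proof}
Always $N\le Cr^{-m}$, so assume $r<h$. The arcs $\{\phi_tp_k:0\le t\le h\}$ are at least $r/4$ apart, since
\[
|\phi_tp_k-\phi_{t'}p_j|\ge\tfrac12|\phi_{t-t'}p_k-p_j|.
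\]
With $v_k=|X(p_k)|$, the $k$th arc has diameter between $hv_k/2$ and $2hv_k$. The open $r/8$-neighborhoods of the arcs are therefore disjoint, with volumes at least $cr^{m-1}\max\{r,hv_k\}$.

Let $p,p'$ be points of the box at which $|F|\le v$. Assumption \ref{A1} gives $g_0|p_{i+1}-p'_{i+1}|\le2v+C|\bar p_i-\bar p_i'|$ for their coordinates, so $|p-p'|\le C(v+|p_1-p_1'|)$. Thus, for $v\le C$, all such points lie in $C/v$ balls of radius $Cv$.

Group the points $p_k$ by the least $v\in\{2^jr/h:j\ge0\}$ with $v_k\le v$. The neighborhoods in one group have diameter at most $Cv$, so their total volume is at most $Cv^{m-1}$. Each has volume at least $cr^{m-1}hv$. The group therefore has at most $Cv^{m-2}r^{1-m}/h$ members. Summing over the dyadic values $r/h\le v\le C$ proves the lemma.
\end{proof}

\section{Controller Design}

Suppose that the task is $\delta$-feasible for a model $\hat f\in\mathcal F$, and let $\hat x$ be a model trajectory satisfying \eqref{feas}. Set $e=\xi-\hat\xi$ and $\rho=A\eps$, where the large constant $A$ is chosen in Section 4. The constants $C$ do not depend on $A$ until that choice is made. While $x\in\Omega$, the mean value theorem gives
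\[
\dot e_i=\sum_{j\le i}a_{ij}(t)e_j+g_i(t)e_{i+1}+\omega_i,\qquad \omega_i=\dot x_i-\hat f_i(\bar x_{i+1}),\qquad i<m,
\]
with $|a_{ij}|\le L$ and $g_0\le g_i\le L$. Define $z_1=e_1$ and $z_{i+1}=e_{i+1}+K_iz_i$ for $i<m$. To choose the gains $K_i$, suppose that $|z_j|\le R$ for $j\le m$ and $|\omega_j|\le R$ for $j<m$.

\medskip\noindent\textbf{Step $1$:} We have $|\dot z_1+g_1K_1z_1|\le C_1R$ with $C_1=2L+1$. Take $K_1=4C_1/g_0$.

\medskip\noindent\textbf{Step $i$} ($1<i<m$)\textbf{:} Since $\dot z_i=\dot e_i+K_{i-1}\dot z_{i-1}$, induction gives $|\dot z_i+g_iK_iz_i|\le C_iR$, where $C_i$ depends on the gains only through $K_1,\ldots,K_{i-1}$. Take $K_i=4C_i/g_0$.

These gains give $z_i\dot z_i<0$ whenever $|z_i|\ge R/2$ and $i<m$. As $e(0)=0$, we obtain
\begin{equation}\label{iss}
|z_m|\le R\ \text{ and }\ \max_{i<m}|\omega_i|\le R\ \text{ on }[0,t]
\quad\Longrightarrow\quad |e|+|\dot z_{m-1}|\le CR\ \text{ on }[0,t].
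\end{equation}

\medskip\noindent\textbf{Step $n-1$:} Let $\mathrm{sat}$ be the projection onto $[-\bar k,\bar k]$, and take the virtual control
\[
\alpha=\mathrm{sat}\big(x_n^0-2k_nz_m/\rho\big).
\]
Then $\alpha(0)=x_n^0$. Moreover $\alpha=-\bar k$ if $z_m\ge\rho$, and $\alpha=\bar k$ if $z_m\le-\rho$.

\medskip\noindent\textbf{Step $n$:} With the Nussbaum-type function $\mathcal N(r)=r\cos r$, set
\[
z_n=\frac{x_n-\alpha}{\eps},\qquad u=\mathcal N\Big(\frac1{1-z_n^2}\Big)z_n .
\]

During the run the model is monitored by two tests. Fix $\theta\in(0,1/2]$.
\begin{itemize}
\item[(T1)] For $t\ge\eps$ let $q(t)=\big(\bar x_{m-1}(t)-\bar x_{m-1}(t-\eps)\big)/\eps$. Abort if $|q(t)-\hat F(\xi(t))|\ge\rho$.
\item[(T2)] Call $I=[a,b]$ \emph{saturated} if $\alpha\equiv\bar k$ or $\alpha\equiv-\bar k$ on $I$. With the corresponding sign, put
\[
E(I)=\xi(b)-\xi(a)-\int_I\hat X^\pm(\xi(t))\,dt .
\]
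A saturated interval is a \emph{witness} if $0<|I|\le\tau_0$ and $|E(I)|\ge\rho|I|^\theta$. Abort as soon as a witness has been observed.
\end{itemize}
Since $|E(I)|\le C|I|$, every witness satisfies
\begin{equation}\label{minlen}
|I|^{1-\theta}\ge A\eps/C.
\end{equation}
The conditions are closed. So if an abort occurs, it has a first time, and if there are witnesses by then, there is a shortest one.

\begin{proposition}\label{P1}
Let $A$ be sufficiently large and then $c_0$ sufficiently small. Up to and including the time of an abort, or for all time if there is none, the solution exists, $u$ is bounded, $|x_n-\alpha|<\eps$, and \eqref{feas} holds with $\delta/4$ in place of $\delta$.
\end{proposition}

\begin{proof}
Work on the maximal interval before an abort on which $x$ is interior to $\Omega$, $|z_m|<3\rho$ and $|z_n|<1$. There $\dot\xi$ and $\dot\alpha$ are bounded. Write $f_n(x,u)=f_n(x,0)+gu$, where $g$ has fixed sign and is bounded away from zero. Then
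\[
\eps z_n\dot z_n\le g\,\mathcal N\big(1/(1-z_n^2)\big)z_n^2+C',
\]
where $C'$ depends on the plant and on $\delta$. Choose a large multiple $r_*$ of $\pi$ with $g\mathcal N(r_*)<0$. The right side is negative near $z_n^2=1-1/r_*$, so this level is never crossed. Hence $u$ is bounded and $|x_n|\le\bar k+\eps\le k_n-\delta/4$.

On $[0,\eps]$ we have $|e|+|z_m|\le C\eps\le\rho$. If the run continues beyond time $\eps$, apply (T1) at time $\max\{t,\eps\}$. Since $|\dot\xi|\le C$ and $|d_i|\le\eps$, it gives $|\omega_i(t)|\le\rho+C\eps\le2\rho$. By \eqref{iss}, $|e|+|\dot z_{m-1}|\le C\rho$.

Suppose that $z_m(a)=\rho$ and $z_m\ge\rho$ on $I=[a,b]$. Then $I$ is saturated with $\alpha=-\bar k$. Cutting $I$ into pieces of length at most $\tau_0$, test (T2) gives $|E(I)|\le\rho(1+|I|/\tau_0)$. Since $\hat x_n\ge-\bar k+\delta/2$,
\begin{align*}
z_m(b)-\rho&=E_m(I)+\int_I\big[\hat f_m(\xi,-\bar k)-\hat f_m(\hat\xi,\hat x_n)+K_{m-1}\dot z_{m-1}\big]dt\\
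&\le\rho+|I|\big(\rho/\tau_0+C\rho-g_0\delta/2\big)\le\rho
\end{align*}
for small $c_0$. The case $z_m\le-\rho$ is symmetric. Thus $|z_m|\le2\rho$ and $|e|\le C\rho\le\delta/2$. The solution stays away from the boundary of the region considered, and the claims follow.
\end{proof}

\begin{remark}
If $\hat f=f$, neither test ever fires. A $\delta$-feasible task can therefore be completed by an actual bounded input, although $x_n$ was only required to be measurable in \eqref{feas}.
\end{remark}

\section{Feasibility Check}

Between tasks the controller stores a list of records, initially empty. All stored vectors are rounded with error at most $\eps^3$. A model $\hat f$ is \emph{consistent} with
\begin{itemize}
\item a \emph{point record} $(p,q)$ if $|\hat F(p)-q|\le A_0\eps$;
\item an \emph{arc record} $(\pm,\tau,p,q)$ if $|\hat\phi^\pm_\tau(p)-q|\le A_0\eps\tau^\theta$.
\end{itemize}
The constant $A_0$ is fixed in the proof below. \emph{A task is accepted if and only if it is $\delta$-feasible for some $\hat f\in\mathcal F$ consistent with all records.} A fixed selection rule then picks such a model and a trajectory $\hat x$, and the law of Section 3 is applied.

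Each abort adds one record. If (T1) fired at time $t$, the controller stores the point record $(\xi(t),q(t))$. Otherwise it takes a shortest witness $I=[a,a+\ell]$ and stores an arc record with the sign of $I$, as follows. Define $\kappa$ by $(3\kappa)^\theta=1/8$. Let $\tau$ be the largest integer power of $1-\kappa$ not exceeding $(1-2\kappa)\ell$, and put
\[
r_\tau=(\eps\tau^{\theta-1})^{1/s}.
\]
Arc records are grouped into \emph{rules}. A rule has a sign, a duration and a center, which is the point $p$ of its first record.
\begin{itemize}
\item If some $t'\in[a,a+2\kappa\ell]$ has $\xi(t')$ within $r_\tau$ of the center of a rule with the same sign and duration, choose such a $t'$ and such a rule.
\item Otherwise take $t'=a+\kappa\ell$ and open a new rule.
\end{itemize}
The record $(\pm,\tau,\xi(t'),\xi(t'+\tau))$ is added to the chosen rule. A rule thus describes where the state goes if it starts near the center and $x_n$ is saturated for time $\tau$.

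\begin{theorem}\label{T1}
Let $n\ge3$ and $\gamma=\max\{(n-2)/s,(n-1)/(s+1)\}$. There is $c_0>0$, depending only on $n,s,g_0,L$ and the $k_i$, such that under Assumptions \ref{A1} and \ref{A2} the controller above, with a suitable $\theta$, has the following properties for all small $\delta$ and every sequence of tasks.
\begin{enumerate}
\item[(i)] It never rejects a $\delta$-feasible task.
\item[(ii)] On an accepted task, $u$ is bounded and \eqref{spec} holds with margin $\delta/4$, up to and including the time of an abort.
\item[(iii)] The total number of aborts is at most
\[
\bar M=\begin{cases}
C\delta^{-(n-2)},& s=1,\ n\ge4,\\
C\delta^{-\gamma}\log(1/\delta),& 1<s<n-2,\\
C\delta^{-\gamma'},& s\ge n-2,
\end{cases}
\]
and at most $C\bar M\log(1/\delta)$ bits are stored. In the last case $\gamma'>\gamma$ is arbitrary, and $\theta$ and $C$ depend on it.
\end{enumerate}
In particular, $\mathsf M(\delta)\le\bar M$ and $\mathsf B(\delta)\le C\bar M\log(1/\delta)$.
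\end{theorem}

\begin{proof}
Part (ii) is Proposition \ref{P1}. We have $(1-3\kappa)\ell\le\tau\le(1-2\kappa)\ell$, so $J=[t',t'+\tau]$ lies in $I$. By \eqref{minlen}, for large $A$,
\begin{equation}\label{scales}
\eps^{1/(1-\theta)}\le\tau\le\tau_0,\qquad \tau^\theta\ge\eps,\qquad \eps\le r_\tau\le1 .
\end{equation}

\emph{The true plant is consistent.} For a point record, $|F(p)-q|\le C\eps$. On a saturated interval, $|x_n-\alpha|<\eps$ gives $\dot\xi=X^\pm(\xi)+O(\eps)$. Hence, for $t_1,t_2\in I$,
\begin{equation}\label{shadow}
|\xi(t_2)-\phi^\pm_{t_2-t_1}\xi(t_1)|\le C\eps|t_2-t_1| .
\end{equation}
Rounding adds at most $C\eps^3\le\eps\tau^\theta$. So the true $f$ is consistent with every record for a constant $A_0$ independent of $A$ and $\theta$. This proves (i).

\emph{The model in use mispredicts the new record.} For a point record, $|\hat F(p)-q|\ge(A-1)\eps$. For an arc record we use the minimality of $I$: every shorter subinterval $I'$ satisfies $|E(I')|\le\rho|I'|^\theta$. The set $I\setminus J$ consists of at most two intervals of length at most $3\kappa\ell$. Since $E$ is additive,
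\[
|E(J)|\ge\rho\ell^\theta\big(1-2(3\kappa)^\theta\big)=\tfrac34\rho\ell^\theta .
\]
The difference $D(t)=\xi(t)-\hat\phi^\pm_{t-t'}\xi(t')$ satisfies
\[
|D(t)-E([t',t])|\le C\int_{t'}^t|D|,\qquad |E([t',t])|\le\rho\ell^\theta\qquad(t\in J).
\]
Gronwall's inequality gives $|D(t'+\tau)-E(J)|\le C\tau_0\rho\ell^\theta\le\frac14\rho\ell^\theta$. After rounding,
\begin{equation}\label{mis}
|\hat\phi_\tau^\pm(p)-q|\ge(A/2-1)\eps\tau^\theta .
\end{equation}

\emph{Each rule receives few records.} Let $p_1,p_2,\ldots$ be the points recorded in one rule. They lie within $2r_\tau$ of its center. Put $G_k=(\hat\phi^\pm_\tau-\phi^\pm_\tau)/\tau$, using the model that produced the $k$th record. By \eqref{flow}, $\|G_k\|_{C^s}\le C$. Since $\eps\tau^\theta=\tau r_\tau^s$, consistency and \eqref{mis} give
\[
|G_k(p_j)|\le2A_0r_\tau^s\quad(j<k),\qquad |G_k(p_k)|\ge(A/2-1-A_0)r_\tau^s .
\]
For large $A$, Lemma \ref{L1} bounds the number of records in the rule by $C\log(1/\eps)$, and by $1$ if $s=1$.

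For point records, cover the box by $C\eps^{-m/(s+1)}$ balls of radius $\eps^{1/(s+1)}$. Apply Lemma \ref{L1} in each ball with $G_k=\hat F-F$ and $\sigma=s+1$. The number of point records is then at most
\begin{equation}\label{points}
C\eps^{-m/(s+1)}\log(1/\eps).
\end{equation}
We now fix $A$, and then $c_0$ by Proposition \ref{P1}. Neither depends on $\theta$. The remaining constants may depend on $\theta$.

\emph{There are few rules.} Suppose that a rule is opened with center $p$, and let $p'$ be an older center of the same sign and duration. The run stayed farther than $r_\tau$ from $p'$ throughout $[a,a+2\kappa\ell]$. By \eqref{shadow} and \eqref{scales},
\[
|\phi_t^\pm(p)-p'|\ge r_\tau-C\tau_0\eps-C\eps^3\ge r_\tau/2,\qquad |t|\le\kappa\tau .
\]
Lemma \ref{L2} therefore bounds the number $N_\tau$ of rules of duration $\tau$. The possible durations form a geometric sequence.

If $s<m-1$, then $m\ge3$ and $\gamma=(m-1)/s$. Take $\theta=1/m$, so that $(1-\theta)(m-1)>m-2\ge s$. Then
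\[
\sum_\tau N_\tau\le C\sum_\tau\frac{r_\tau^{1-m}}{\tau}
=C\eps^{-\gamma}\sum_\tau\tau^{(1-\theta)(m-1)/s-1}\le C\eps^{-\gamma}.
\]
In this case $m/(s+1)<\gamma$, so \eqref{points} is of lower order.

If $s\ge m-1$, then $\gamma=m/(s+1)\le1$. Use $\max\{r_\tau,\tau\}\ge r_\tau^{1-\gamma}\tau^\gamma$ and $m-\gamma=s\gamma$. With \eqref{scales} this gives
\[
N_\tau\le C(r_\tau^s\tau)^{-\gamma}\log(1/\eps)=C(\eps\tau^\theta)^{-\gamma}\log(1/\eps)\le C\eps^{-\gamma/(1-\theta)}\log(1/\eps).
\]
There are at most $C\log(1/\eps)$ durations. It suffices to choose $\theta$ with $\gamma/(1-\theta)<\gamma'$.

This bounds the number of records, which equals the number of aborts. Each record takes $C\log(1/\eps)$ bits, so (iii) follows. Finally, for a given plant, keep presenting tasks and admissible disturbances that cause an abort until none is left. The resulting list is a value of $W$ with which the controller makes no mistake.
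\end{proof}

\section{Worst-Case Illustration}

Two examples show that the exponent $\gamma$ cannot be improved. Both are disturbance-free integrator chains with one unknown term,
\begin{equation}\label{chain}
\dot x_i=x_{i+1}\quad(i<m),\qquad \dot x_m=x_n+\Delta(\xi),\qquad \dot x_n=u,\qquad\|\Delta\|_{C^s}\le1 .
\end{equation}
These plants satisfy Assumptions \ref{A1} and \ref{A2}.

\begin{theorem}\label{T2}
Let $n\ge3$. Fix a continuous $\mu$ with $\underline\mu=\inf\mu>0$, for instance \eqref{mu}. Even for plants \eqref{chain} and tasks with this $\mu$, all small $\delta$ satisfy
\[
\min\{\mathsf M(\delta),\mathsf B(\delta),\mathsf P(\delta)\}\ge c\,\delta^{-\gamma}.
\]
If only $\delta$-feasible tasks are presented, the three quantities are still at least $c\,\delta^{-(n-2)/s}$.
\end{theorem}

In this section constants may also depend on $\underline\mu$, and we write $k=k_n$. Choose $a_0>0$ so small that any $|\xi|\le a_0$ can be steered to the origin in unit time by a polynomial output with
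\[
|y^{(j)}|\le\tfrac14\min\{\underline\mu,k_1,\ldots,k_n\},\qquad j\le m.
\]
In both examples $\sup|\Delta|\to0$ as $\delta\to0$. So it suffices to verify \eqref{feas} on an initial interval on which $|\xi|\le a_0$ and after which $y_d=0$. The rest of the trajectory is this return to the origin, with $x_n=y^{(m)}-\Delta(\xi)$. The references below are as smooth as $\mu$, with bounds independent of $\delta$.

\medskip\noindent\textit{Example 1: braking must start before the unknown term is seen.}
Let $b=k-2\delta$. Put $v^0=b$ on $[0,T)$ and $v^0=-b$ on $[T,7T]$. For $\zeta\in\R^{m-1}$ with $|\zeta|\le T$, let the \emph{track} $\xi^\zeta$ solve $y^{(m)}=v^0$ with $\xi^\zeta(0)=(\zeta,0)$, and let $y^\zeta$ be its output. Fix $T$ so small that $|\xi^\zeta|\le a_0/2$. For $t\ge T$ the last coordinate of the track is $b(2T-t)$. Hence $(t,\zeta)\mapsto\xi^\zeta(t)$ is uniformly bi-Lipschitz for $t\in[T,7T]$.

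Set $\eta=\Gamma_1\delta$ and $h=\Gamma_2\delta^{1/s}$. The large constants $\Gamma_1,\Gamma_2$ are chosen below, and no constant $C$ depends on them. For a large fixed $\Lambda$, take the tracks with $\zeta\in\Lambda h\mathbb Z^{m-1}$ and the times $t_l\in\Lambda h\mathbb Z\cap[3T,4T]$. Place a closed ball of radius $h$ at each point $p_{\zeta,l}=\xi^\zeta(t_l)$. The centers are at least $4h$ apart, and each track meets only its own balls. There are at least $ch^{1-m}$ tracks, each with at least $c/h$ balls. All balls lie in the slab
\begin{equation}\label{slab}
-2bT-h\le x_m\le-bT+h .
\end{equation}
Let $\psi\ge0$ be smooth, supported in the unit ball and equal to $1$ on the ball of radius $1/2$. We use the perturbations
\[
\Delta(\xi)=\eta\sum_{\zeta,l}c_{\zeta,l}\,\psi\big((\xi-p_{\zeta,l})/h\big),\qquad |c_{\zeta,l}|\le C_*.
\]
Say that $\Delta$ has \emph{signature} $w\in[-1,1]$ on track $\zeta$ if
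\begin{equation}\label{sig}
\int_0^{7T}Q(t)\,\Delta(\xi^\zeta(t))\,dt=-\eta wQ(T)\qquad\text{for all polynomials $Q$ of degree less than $m$.}
\end{equation}

\begin{claim}\label{C1}
For a suitable constant $C_*$, every signature $w$ can be produced using any set containing at least half of the balls of the track, with coefficients linear in $w$.
\end{claim}

\begin{proof}
Let $\psi_l(t)=\psi((\xi^\zeta(t)-p_{\zeta,l})/h)$. Its integral $b_l$ lies in $[ch,Ch]$, and it is supported within $Ch$ of $t_l$. On polynomials of degree less than $m$ consider the bilinear form
\[
\mathcal B(P,Q)=\sum_lP(t_l)\int Q\psi_l=\sum_lb_lP(t_l)Q(t_l)+O(h)\|P\|\|Q\|,
\]
where the sums run over the chosen balls. A polynomial of unit norm has modulus at least $c$ on $[3T,4T]$, outside at most $m$ intervals of total length $T/8$. So it has modulus at least $c$ at $c/h$ of the chosen times, and $\mathcal B(P,P)\ge c\|P\|^2$. Solve $\mathcal B(P,Q)=-wQ(T)$ for all $Q$, and take $c_{\zeta,l}=P(t_l)$.
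\end{proof}

We have $\|\Delta\|_{C^s}\le C\eta/h^s$, and the Lipschitz constant of $\Delta$ is at most $C\eta/h$. Given $\Gamma_1$, we take $\Gamma_2$ so large that
\begin{equation}\label{small}
\|\Delta\|_{C^s}\le1,\qquad C\eta^2/h\le\delta
\end{equation}
for the constants $C$ that occur below.

Let $T_1=5T$ and $T_2=6T$. Take smooth functions $0\le\chi_j\le1$ with $\chi_j(T_j)=1$ and disjoint supports in $(9T/2,7T)$. \emph{Task $\zeta$} has initial state $(\zeta,0,0)$ and reference
\[
y_d=\chi_1\,(y^\zeta+\mu-2\delta)+\chi_2\,(y^\zeta-\mu+2\delta).
\]
By convexity $|y^\zeta-y_d|\le\mu-2\delta$. The specification \eqref{spec} forces
\begin{equation}\label{gates}
y(T_1)>y^\zeta(T_1)-2\delta,\qquad y(T_2)<y^\zeta(T_2)+2\delta .
\end{equation}

\begin{claim}\label{C2}
If $\Delta$ has a signature $w$ on track $\zeta$, then task $\zeta$ is $\delta$-feasible.
\end{claim}

\begin{proof}
Let $v$ be $v^0$ with its switch moved to $T+\eta w/(2b)$. Define $y$ by $y^{(m)}=v+\Delta(\xi^\zeta(t))$ with the given initial state. Then $|\xi-\xi^\zeta|\le C\eta$ on $[0,7T]$. For a polynomial $Q$ we have $\int Q\,(v-v^0)=\eta wQ(T)+O(\eta^2)$. So \eqref{sig} gives $|\xi-\xi^\zeta|\le C\eta^2\le\delta$ on $[9T/2,7T]$, and hence $|y-y_d|\le\mu-\delta$. The last state is $x_n=v+\Delta(\xi^\zeta)-\Delta(\xi)$. By \eqref{small}, $|x_n|\le b+C\eta^2/h\le k-\delta$.
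\end{proof}

\begin{claim}\label{C3}
Let $\Delta$ have signature $w$ on track $\zeta$. Every run of task $\zeta$ that satisfies \eqref{spec} on $[0,6T]$ avoids all balls during $[0,2T]$ and has $|x_m(2T)-\eta w|\le C\delta$.
\end{claim}

\begin{proof}
Put $\nu=x_n-k\,\mathrm{sgn}(T-t)$. Then $(t-T)\nu\ge0$, $|\nu|\le2k$, and
\begin{equation}\label{dev}
(y-y^\zeta)^{(m)}=\nu+\Delta(\xi)+O(\delta)
\end{equation}
with zero initial data. Define
\[
Q_j(t)=\Big(\frac{(T_j-t)_+}{T_j-T}\Big)^{m-1},\qquad J_j=\int_0^{6T}Q_j\,\Delta(\xi)\,dt,\qquad S=\int_0^{2T}\nu\,dt .
\]
By Taylor's formula, \eqref{gates} implies
\begin{equation}\label{dual}
\int_0^{6T}Q_1\nu\ge-J_1-C\delta,\qquad \int_0^{6T}Q_2\nu\le-J_2+C\delta .
\end{equation}
The function $Q_2-Q_1$ has the sign of $t-T$ on $[0,6T)$, and $|Q_2-Q_1|\ge c|t-T|$ on $[0,5T]$.

Suppose that $|J_j+a|\le R$ for $j=1,2$, for some $a$ and some $R\ge\delta$. Subtracting the inequalities in \eqref{dual} gives
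\begin{equation}\label{conc}
\int_0^{6T}|Q_2-Q_1|\,|\nu|\le CR,\qquad\text{hence}\qquad\int_0^{5T}|t-T|\,|\nu|\le CR.
\end{equation}
Therefore $\int_0^tQ\nu=Q(T)S+O(R)$ for $t\in[2T,5T]$ and any polynomial $Q$ of degree less than $m$ with bounded coefficients. Also $\int_{5T}^{6T}Q_2\nu=O(R)$. Since $Q_j(T)=1$, \eqref{dual} now yields
\begin{equation}\label{S}
|S-a|\le CR .
\end{equation}

First use $a=0$ and $R=C\eta$. Then $S=O(\eta)$, and \eqref{dev} gives $|\xi-\xi^\zeta|\le C\eta$ on $[2T,5T]$. Since $|Q_2-Q_1|>0$ almost everywhere and $\nu$ is bounded, \eqref{conc} also shows that $\int_0^{6T}|\nu|\to0$ as $\delta\to0$, uniformly over all such runs. So the run, like the track, is outside the slab \eqref{slab} on $[0,2T]$ and on $[5T,6T]$. By \eqref{small}, $|\Delta(\xi)-\Delta(\xi^\zeta)|\le\delta$ on all of $[0,6T]$.

Now \eqref{sig} gives $J_j=-\eta w+O(\delta)$. Apply \eqref{S} again, with $a=\eta w$ and $R=C\delta$. The last coordinate of $\xi^\zeta(2T)$ is zero, so $x_m(2T)=S+O(\delta)=\eta w+O(\delta)$.
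\end{proof}

Fix $\Gamma_1$ larger than the constant in Claim \ref{C3}. Consider two plants with signatures $1$ and $-1$ on track $\zeta$, and give the controller the same stored data for both. Task $\zeta$ is $\delta$-feasible for both plants. If the controller completed it on both up to time $6T$, the two runs would avoid the balls on $[0,2T]$ and would therefore coincide there. But Claim \ref{C3} gives opposite signs to $x_m(2T)$. Thus:
\begin{equation}\label{pair}
\text{the controller makes a mistake by time $6T$ on one of the two plants.}
\end{equation}

Let $N\ge c\delta^{-(n-2)/s}$ be the number of tracks. Using all the balls in Claim \ref{C1}, we obtain plants that depend continuously on the signature vector $w\in[-1,1]^N$. With fewer than $N$ bits, two vectors in $\{-1,1\}^N$ receive the same code. For a continuous map into $\R^{N-1}$, the Borsuk--Ulam theorem gives $w$ with $\|w\|_\infty=1$ such that $w$ and $-w$ have the same image. In either case \eqref{pair} applies on some track. Hence $\mathsf B,\mathsf P\ge N$.

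For $\mathsf M$ we build the plant in rounds, starting from $\Delta=0$. The user stops each run at time $6T$. A run has bounded speed, so it meets at most $C/h$ balls. During the first $cN$ rounds there is therefore always an unused track with at least half of its balls not yet met. By Claim \ref{C1}, either signature $\pm1$ can be placed on those balls. This changes neither the earlier runs nor the signatures of earlier tracks, so the controller holds the same data in both cases. Present the task of this track, and keep a signature that causes a mistake by \eqref{pair}. On the final plant all presented tasks are $\delta$-feasible, and each causes a mistake. Hence $\mathsf M\ge cN$.

\medskip\noindent\textit{Example 2: the feasibility check must resolve small cells.}
Choose a small cube $U\subset\R^m$ around $(0,a_0/2,0,\ldots,0)$ and a new small $T$. We require that every solution of \eqref{chain} that starts in $U$ and has $|x_n|\le k$ satisfies $|\xi|\le a_0$ and $x_2\ge a_0/4$ on $[0,2T]$. Let $h=\Gamma_3\delta^{1/(s+1)}$. For a large fixed $\Lambda$, let $p_1,\ldots,p_N$ be the points of $U\cap\Lambda h\mathbb Z^m$. Then $N\ge ch^{-m}$.

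The nominal braking field is $X=\sum_{i<m}x_{i+1}\partial_i-k\partial_m$. Let $y^j$ be the output along its orbit from $p_j$. Take a smooth $\psi$, supported in the unit ball and equal to $(-x_m/k)^{m-1}/(m-1)!$ near the origin. For $w\in[-1,1]^N$ and a small constant $\beta$, define
\begin{gather*}
H(\xi)=-\beta h^{s+m}\sum_jw_j\,\psi\big((\xi-p_j)/h\big),\\
\Psi=\mathrm{id}+(H,XH,\ldots,X^{m-1}H),\qquad \Delta=(X^mH)\circ\Psi^{-1}.
\end{gather*}
We have $\|\Psi-\mathrm{id}\|_{C^s}\le Ch$. So $\Psi$ is a diffeomorphism that preserves each ball of radius $h$ around a point $p_j$ and is the identity elsewhere. Also $\|\Delta\|_{C^s}\le C\beta\le1$ and $|\Delta|\le Ch^s$. The function $\Delta$ depends continuously on $w$, vanishes outside the balls, and on the $j$th ball depends only on $w_j$.

Differentiation shows that $\Psi$ maps orbits of $X$ to solutions of \eqref{chain} with $x_n\equiv-k$. Near $p_j$ we have $X^{m-1}H=-\beta w_jh^{s+1}$, while $X^iH=O(h^{s+2})$ everywhere for $i\le m-2$. Hence
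\[
\Psi^{-1}(p_j)=p_j+(0,\ldots,0,\beta w_jh^{s+1})+O(h^{s+2}).
\]
The output under full braking from $p_j$ is therefore
\begin{equation}\label{brake}
\tilde y(t)=y^j(t)+\beta w_jh^{s+1}\frac{t^{m-1}}{(m-1)!}+O(h^{s+2}),\qquad 0\le t\le2T,
\end{equation}
whatever the other entries of $w$ are.

Let $0\le\chi\le1$ be smooth and supported in $(T/2,2T)$, with $\chi(T)=1$. \emph{Task $j$} has initial state $(p_j,0)$ and reference $y_d=\chi\,(y^j-\mu)$. The specification forces $y(T)<y^j(T)$.

If $w_j=-1$, task $j$ is $\delta$-feasible. Indeed, $x_n=-k+\delta$ on $(0,2T]$ gives $|y-\tilde y|\le C\delta$. For large $\Gamma_3$, \eqref{brake} gives $-\underline\mu\le y-y^j\le-\delta$ on the support of $\chi$. Then $y-y_d=(1-\chi)y+\chi(y-y^j+\mu)$ has modulus at most $\mu-\delta$.

If $w_j=1$, no input meets \eqref{spec} up to time $T$. For any run, the difference $D=y-\tilde y$ has zero initial data and satisfies
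\[
D^{(m)}=\sum_{i<m}a_i(t)D^{(i)}+(x_n+k),\qquad |a_i|\le1,\quad x_n+k\ge0 .
\]
For small $T$, the impulse response of this equation has $(m-1)$th derivative at least $1/2$ over a time $T$, and so it is nonnegative. Thus $y(T)\ge\tilde y(T)>y^j(T)$.

To avoid a mistake, the controller must accept task $j$ if $w_j=-1$ and reject it if $w_j=1$. It decides before the run, from its stored data. The counting and Borsuk--Ulam arguments of Example 1 give $\mathsf B,\mathsf P\ge N$.

For $\mathsf M$, present the tasks in order of nonincreasing first coordinate of $p_j$, and stop each run at time $T$. A run from $p_j$ has $\dot x_1\ge a_0/4$ and bounded speed. It could meet the ball of a later task only within time $4h/a_0$, and hence within distance $Ch$ of $p_j$. This is impossible for large $\Lambda$. So each $w_j$ is still unobserved when task $j$ is presented, and it can be chosen to contradict the decision. Hence $\mathsf M\ge N\ge c\delta^{-(n-1)/(s+1)}$. Together the two examples prove Theorem \ref{T2}.\hfill$\square$

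\begin{corollary}
Under Assumptions \ref{A1} and \ref{A2}, with $n\ge3$,
\[
\lim_{\delta\to0}\frac{\log\mathsf M(\delta)}{\log(1/\delta)}=\lim_{\delta\to0}\frac{\log\mathsf B(\delta)}{\log(1/\delta)}=\max\Big\{\frac{n-2}{s},\frac{n-1}{s+1}\Big\}.
\]
If $s=1$ and $n\ge4$, then $\mathsf M(\delta)=\Theta(\delta^{-(n-2)})$.
\end{corollary}

\begin{remark}
Suppose that all the plant-dependent data of a design, including tuned gains and initial adaptive weights, consist of $N\ge1$ real numbers that vary continuously with the plant. By Theorem \ref{T2}, it can complete all $\delta$-feasible tasks only if $\delta\ge cN^{-s/(n-2)}$. This holds for any fuzzy or neural architecture, and for any adaptation performed during the task.
\end{remark}

\section{Conclusion}

For pure-feedback systems of order $n\ge3$, under the stated smoothness bounds and small unmatched disturbances, we have found the exponent of both the memory and the number of mistakes needed for state constrained tracking with margin $\delta$. It is $(n-2)/s$ for $s\le n-2$ and $(n-1)/(s+1)$ for $s\ge n-2$. Learning is thus necessary under full-state constraints, and it is enough to learn the lower-order equations and two saturated flows.

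The results have limits. The feasibility check searches a function class and is not claimed to be efficient. Nothing is guaranteed after an abort, and each task starts from its own initial state. The bounds on $\mathsf B$ differ by logarithmic factors for $s<n-2$ and by $\delta^{-o(1)}$ otherwise, and only a lower bound is proved for $\mathsf P$. Randomized controllers, disturbances that are large compared with $\delta$, and the exponent for promised feasible tasks when $s>n-2$ remain open.

\end{document}
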